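# Almost Strong Consistency in the Worst Case: Random Thresholds for One-Round-Trip Single-Writer Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost strong consistency asks a replicated register to answer in one round-trip, to always return one of the latest two versions, and to violate atomicity only rarely. So far, "rarely" has been derived from stochastic models of the network. We ask how much of it an algorithm can enforce with its own coins, when the workload and the message delays are arbitrary but fixed in advance.

Consider one writer, $R$ readers and $n$ replicas, of which $f<n/2$ may crash, and let $m=\lceil n/f\rceil-2$. We give an algorithm in which each read is stale with probability at most $1/m$, and prove that this rate is exactly optimal as $R\to\infty$. We then consider the probability that *any* read is stale with respect to a given write. If at most $C$ reads are pending at a time, a second algorithm keeps it at $O(C\log(R+1)/m)$. This is optimal up to a constant factor when $C$ is constant and $R\ge 4(m+1)^2$. Under constant read contention, exponentially many readers in $n/f$ can therefore be served with a small error per write, whereas deterministic algorithms allow only linearly many. Some restriction on contention is necessary: without one, $m(m+1)$ readers force every algorithm to violate atomicity with probability at least $1/2$.

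## 1 Introduction

Replicated storage systems must trade consistency against latency. For a single-writer register the deterministic tradeoff is well understood. The ABD algorithm [2] is atomic and spends two round-trips on each read. Dutta *et al.* [4] proved that, with $n$ replicas, $f\ge1$ crashes and $R\ge2$ readers, atomicity is achievable with one round-trip per operation if and only if $R<n/f-2$. Equivalently, $R<m$, where
$$m=\lceil n/f\rceil-2 .$$

Wei, Huang, Cao and Lu [13] proposed *almost strong consistency* for systems with more readers. Their 2AM algorithm completes every operation in one round-trip and is *2-atomic*: each read obtains one of the latest two versions. Its only anomaly is the *old-new inversion*, in which a read returns an older version than a read that preceded it. They argue that inversions are rare under Poisson arrivals and exponential delays, and confirm this experimentally.

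The two halves of this guarantee have different standing. The staleness bound holds in every execution, but the low rate depends on the network. Suppose that a mobile writer loses its connection just after its update has reached one replica. Under 2AM, one read may hear from that replica and return the new value, while all later reads hear from other replicas and return the old one. The fraction of stale reads then approaches 1, however many replicas there are.

In this paper we ask: *how rare can the algorithm itself make these violations?* We let it flip coins, and we require the bound to hold for every schedule fixed independently of the coins (an *oblivious adversary*). All our results concern single-writer algorithms that take one round-trip per operation and are always 2-atomic. The answer has three parts.

First, **the optimal rate of stale reads tends to exactly $1/m$ as $R\to\infty$** (Theorems 2 and 3). The writer attaches a random threshold to each value, and readers use the value once they see enough copies of it. When $n\le3f$ we have $m=1$, so no nontrivial worst-case rate holds for arbitrarily many readers. In that range, some assumption on the environment, such as those of [13], is unavoidable.

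Second, we study the probability that a given write suffers *any* inversion. A single threshold does not control this, because a slowly spreading write passes through every threshold. We give each reader an independent, exponentially biased threshold. If at most $C$ reads are pending at a time and $m\ge2$, the probability is then at most $9C\log_2(R+1)/(m-1)$, however long the write lasts (Theorem 4). A lower bound (Theorem 5) shows that **for constant $C$ and $R\ge4(m+1)^2$ the optimum is $\Theta(\min\{1,(\log R)/m\})$**.

Third, **unrestricted contention among readers destroys this exponential gain** (Theorem 6). Every algorithm then violates atomicity on some single-write schedule with probability at least $N/(N+m)$, where $N=\lfloor R/(m+1)\rfloor$. Deterministic algorithms show no such separation, since $m+1$ non-overlapping reads already defeat them.

Section 2 defines the model and the measures. Section 3 presents the two algorithms. Sections 4 and 5 quantify the violations per read and per write, respectively. Section 6 discusses related work, and Section 7 lists the remaining problems.

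## 2 Almost Strong Consistency in the Worst Case

### 2.1 Fast Algorithms and 2-Atomicity

The system has one writer, $R$ readers and $n$ replicas, connected by asynchronous channels. Any clients and at most $f$ replicas may crash, where $1\le f<n/2$. Thus $m\ge1$. Each client runs one operation at a time.

An algorithm is *fast* if every operation has the following form. The client sends one request to each replica. A replica that receives the request updates its state and replies at once. The operation returns upon the $(n-f)$-th reply, and later replies are discarded. The senders of these $n-f$ replies form its *quorum*. There are no other messages. Message contents, memory, computation and randomness are unrestricted, and the lower bounds allow shared coins.

The writes $w_1,w_2,\dots$ store distinct values, and $w_0$ stores the initial value. A read *returns $k$* if it returns the value of $w_k$. One operation *precedes* another if it responds before the other is invoked.

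**Definition 1** ([1, 13]). An execution is **2-atomic** if its completed operations, possibly together with a pending write, can be arranged in a sequence that respects precedence and in which each read returns one of the last two writes before it. It is **atomic** if this can be done with each read returning the last write before it.

We call an algorithm *admissible* if it is fast and is 2-atomic for every schedule and every outcome of its coins.

### 2.2 Worst-Case Measures of Violation

A *schedule* is a finite sequence of invocations and message deliveries. The communication pattern of a fast algorithm does not depend on its coins, so a schedule can be fixed before they are flipped. In particular, the schedule does not react to the values that reads return. Its *contention* is the largest number of reads pending at one time. A read whose client crashes remains pending.

**Definition 2.** A read **misses** $w_k$ if it returns a version below $k$ although it is preceded by $w_k$ or by a read that returns $k$. A read is **stale** if it misses some write.

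A stale read always violates atomicity.

**Definition 3.** For a given algorithm,

- $\varepsilon_{\rm rate}$ is the supremum, over schedules, of the expected fraction of completed reads that are stale;
- $\varepsilon_{\rm read}$ is the supremum, over schedules and reads $r$, of $\Pr[r\text{ is stale}]$;
- $\varepsilon_{\rm write}(C)$ is the supremum, over schedules of contention at most $C$ and over $k$, of $\Pr[\text{some read misses }w_k]$.

The first quantity is the worst-case form of the rate measured in [13]. Clearly $\varepsilon_{\rm rate}\le\varepsilon_{\rm read}$. Unrestricted contention corresponds to $C=R$.

The *level* of a set of $a$ replicas, or of $a$ replies, is $\lceil a/f\rceil$. We use three facts:

- A quorum has level $m+1$.
- The intersection of two quorums has level at least $m$.
- Intersecting a set with a quorum lowers its level by at most 1.

## 3 Achieving 2-Atomicity with Random Thresholds

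### 3.1 The ST (Single-Threshold) and MT (Multi-Threshold) Algorithms

In both algorithms, $w_k$ sends a *record* to the replicas. It contains the version number $k$, the values of $w_k$ and $w_{k-1}$, and freshly drawn thresholds. Each replica keeps the record with the largest version it has received and includes it in its replies. A read finds the largest version $k$ among its replies. If $k=0$ it returns 0. Otherwise it returns $k$ if a test succeeds, and $k-1$ if the test fails.

**The ST algorithm.** The record carries one threshold $\theta$, uniform on $\{1,\dots,m\}$. The test succeeds if the replies with version $k$ have level at least $\theta$. Fixing $\theta=1$ gives 2AM.

**The MT algorithm** (for $m\ge2$). Let $\lambda=(R+1)^{1/(m-1)}$.

- *Writer.* The record carries independent thresholds $\theta_1,\dots,\theta_R\in\{2,\dots,m\}$, one for each reader, with
$$\Pr[\theta_j\le c]=\frac{\lambda^{c-1}-1}{R}\qquad(1\le c\le m). \tag{3.1}$$
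- *Reader.* A reader keeps the newest record it has received, whatever version it returned. Each request carries this record and a sequence number.
- *Replica.* A replica keeps a set *seen* of readers, which it empties whenever it adopts a strictly newer record. It *accepts* a request of reader $j$ unless it has already received a later request of $j$. On accepting, it adopts the enclosed record if that is newer, adds $j$ to *seen*, and replies with its record and *seen*. A request that is not accepted changes nothing.
- *Test.* The test succeeds if, for some reader $j$, the replies with version $k$ and $j\in\mathit{seen}$ have level at least $\theta_j$.

Every replica in the quorum of a read accepts its request, since the reader's next request has not yet been sent. The algorithm does not need to know $C$. The *seen* sets, the forwarding of records and the fallback to the previous value come from Dutta *et al.* [4]. The new ingredient is the randomized test.

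### 3.2 Correctness Proof of the Two Algorithms

**Theorem 1.** *ST is admissible, and so is MT when $m\ge2$. In both, a read invoked after $w_k$ has completed returns at least $k$, and every execution without a stale read is atomic.*

*Proof.* Both algorithms are fast. Let $r$ be invoked after $w_k$ has completed, with $k\ge1$. Every replica in the intersection of their quorums reports version at least $k$.

CASE 1: *$r$ receives a version above $k$.* Then it returns at least $k$.

CASE 2: *$r$ receives no version above $k$.* Then its replies with version $k$ have level at least $m$. In MT, all of them list $r$'s own reader in *seen*. No threshold exceeds $m$, so $r$ returns $k$.

We now order the operations. Place $w_0$ first. Place $w_k$ immediately before the earliest response among its own and those of the reads that return $k$, and drop it if there is no such response. Place a read that returns $k$ immediately after the later of its invocation and the position of $w_k$. Each operation lies within its own interval, so precedence is respected.

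Let $r$ return $k$. If a later write is placed before $r$, then $r$ is placed at its invocation. If $w_{k+2}$ were placed before $r$, then $w_{k+1}$ would have completed before $r$ was invoked, contradicting the first part. This proves 2-atomicity. If $w_{k+1}$ is placed before $r$, then $w_{k+1}$ or a read returning $k+1$ precedes $r$, so $r$ is stale. ∎

In both algorithms the thresholds affect only the values that reads return. The version numbers and *seen* sets in all states and messages are determined by the schedule. Both upper bounds below rely on this.

## 4 Quantifying the Violations per Read

### 4.1 The Rate of the ST Algorithm

**Theorem 2.** *For any number of readers, ST has $\varepsilon_{\rm rate}\le\varepsilon_{\rm read}\le1/m$.*

*Proof.* Fix a schedule and a completed read $r$. Let $w_k$ be the last write invoked before $r$ is invoked. We may assume $k\ge1$. Let $\theta$ be its threshold, and let $\ell$ be the level of the set of replicas holding version $k$ when $r$ is invoked. The schedule determines $k$ and $\ell$.

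Suppose that $r$ is stale. By Theorem 1, it returns $k-1$ and is preceded by a read that returned $k$. That read passed the test for version $k$, so $\theta\le\ell$. Since $r$ receives no version above $k$, its replies with version $k$ have level at least $\ell-1$. It does not return $k$, so $\ell-1<\theta$. Hence $\theta=\ell$, which has probability at most $1/m$. ∎

### 4.2 A Matching Lower Bound

For all the lower bounds, we partition the replicas into *blocks* $B_1,\dots,B_{m+2}$ of size at most $f$, as in [4]. We fix a set $Q_s$ of $n-f$ replicas disjoint from $B_s$, for each $s$. Each reader reads at most once, so its requests depend only on the coins.

A 2-atomic algorithm may miss a write even after it has completed. A chain of schedules with one write therefore gives only the bound $1/(m+1)$. To reach $1/m$, we join the chains of many writes by delivering them in alternating directions.

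**Theorem 3.** *Every admissible algorithm satisfies the following, even on schedules of contention 1.*

1. *If $R\ge Km+1$ for an integer $K\ge1$, then $\varepsilon_{\rm read}\ge K/(Km+1)$.*
2. *For every $\delta>0$, if $R$ is large enough in terms of $m$ and $\delta$, then $\varepsilon_{\rm rate}\ge1/m-\delta$.*

*Proof.* Run $w_1,\dots,w_K$ one after another. Deliver odd writes to $B_1,\dots,B_{m+1}$ in that order, and even writes in the reverse order. Complete each with quorum $Q_{m+2}$. The last block reached by one write is the first reached by the next. So this schedule splits into
$$T=K(m+1)-(K-1)=Km+1$$
consecutive segments, each involving only the writer and one block. Let $W_i$ consist of the first $i$ segments.

Take disjoint nonempty groups of reads $G_1,\dots,G_T$. The request of a read in $G_i$ is delivered to all replicas, and its quorum is $Q_s$, where $B_s$ is the block of segment $i$. For $0\le i\le T$, the schedule $E_i$ runs $W_i$ and then the groups $G_T,G_{T-1},\dots,G_{\max(i,1)}$, one read at a time.

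Fix the coins. Until the end of $G_i$, every replica outside the block of segment $i$ receives the same messages in the same order in $E_i$ and $E_{i-1}$. So each read in $G_i$ returns the same version in both. Let $y_i$ be the expectation of this version, averaged over $G_i$, and put $y_{T+1}=K$. Since $E_0$ contains no write, $y_1=0$.

Suppose that a read returning $k$ is preceded by $w_{k'}$ or by a read returning $k'$. Then 2-atomicity gives $k'-k\le1$, and the read is stale if $k'-k=1$. In $E_i$, every read of $G_i$ is preceded by all of $G_{i+1}$, or by $w_K$ if $i=T$. The expected fraction of stale reads in $G_i$ is therefore at least $y_{i+1}-y_i$. These $T$ differences sum to $K$, so one of them is at least $K/T$.

Singleton groups give part 1. For part 2, take $|G_i|=\beta^{T-i}$ for an integer $\beta\ge2$. Then $G_i$ makes up at least a fraction $1-1/\beta$ of the reads in $E_i$. Hence $\varepsilon_{\rm rate}\ge(1-1/\beta)K/(Km+1)$, and it suffices to take $K$ and $\beta$ large. ∎

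## 5 Quantifying the Violations per Write

We now bound the probability that any read at all misses a given write.

### 5.1 The MT Algorithm under Bounded Contention

To catch a write exactly at a threshold, the adversary must run a read. But that read brings its own reader's threshold into play. Because of the bias in (3.1), it is much more likely to carry the write safely past a threshold than to leave it exactly on one.

**Theorem 4.** *Let $m\ge2$. For every $C\ge1$, MT has*
$$\varepsilon_{\rm write}(C)\le\frac{9C\log_2(R+1)}{m-1}.$$

*Proof.* The bound equals $9C\log_2\lambda$, so we may assume $\lambda\le2$. Fix a schedule of contention at most $C$ and a write $w_k$, with thresholds $\theta_1,\dots,\theta_R$.

Let $S_j(\tau)$ be the set of replicas that, before time $\tau$, added $j$ to *seen* while holding version $k$. Let $\ell_j(\tau)$ be its level. These levels are nondecreasing in $\tau$ and are determined by the schedule. A reader is *busy* at $\tau$ if it has a read pending just before $\tau$, and *idle* otherwise.

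*Step 1: Which reads can miss $w_k$?*

Call a completed read $r$, invoked at $\tau$, *exposed* if

- (a) $w_k$ has not completed by $\tau$, and $r$ receives no version above $k$;
- (b) the request of $r$ carries a version below $k$; and
- (c) $2\le\max_j\ell_j(\tau)\le m$.

Exposure depends only on the schedule. We claim that if $r$ misses $w_k$, then $r$ is exposed and
$$\theta_i=\ell_i(\tau)\ \text{ for some } i,\qquad \theta_j\ge\ell_j(\tau)\ \text{ for all } j. \tag{5.1}$$

Condition (a) holds by Theorem 1 and because $r$ returns less than $k$. So no version above $k$ exists before $\tau$, and some read preceding $r$ passed the test for version $k$. Thus $\theta_i\le\ell_i(\tau)$ for some $i$.

For every $j$, each member of $S_j(\tau)$ in the quorum of $r$ reports version $k$ with $j\in\mathit{seen}$. Since $r$ does not return $k$, we get $\ell_j(\tau)-1<\theta_j$. This proves (5.1), and (c) follows. If (b) failed, the whole quorum would report version $k$ together with $r$'s reader, and $r$ would return $k$. The claim is proved.

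List the exposed reads as $r_1,r_2,\dots$, with invocation times $\tau_1<\tau_2<\cdots$ and readers $j_1,j_2,\dots$. They have two properties.

**(P1)** *The readers $j_a$ are distinct. At any time $\tau$ after $r_a$ responds, $\ell_{j_a}(\tau)\ge\max_i\ell_i(\tau_a)-1$.*

Choose $i$ attaining the maximum. By (a), the members of $S_i(\tau_a)$ in the quorum of $r_a$ hold version $k$ when they accept its request, so they join $S_{j_a}$. By (c) there is at least one such replica. Hence $j_a$ learns version $k$, and its later reads violate (b).

**(P2)** *If reader $i$ is idle at $\tau_a$ and at $\tau_b>\tau_a$, and $\ell_i(\tau_a)\ge2$, then $\ell_i(\tau_b)\le\ell_i(\tau_a)+1$.*

Let $x$ be the last read of $i$ before $\tau_a$, and let $Q$ be its quorum. After processing $x$, a replica in $Q$ accepts nothing from $i$ until $i$ reads again. Since $|S_i(\tau_a)|>f$, some replica of $Q$ lies in $S_i(\tau_a)$. It joined no later than it processed $x$, so $x$ received version $k$.

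Suppose $i$ invoked another read before $\tau_b$. That read would carry version $k$ and would complete before $\tau_b$. No higher version exists by then, so $\ell_i(\tau_b)\ge m+1$, contradicting (c). Hence only the $f$ replicas outside $Q$ can join $S_i$ between $\tau_a$ and $\tau_b$.

*Step 2: How much can the exposed reads observe?*

Call $(i,c)$ an *observation* if $c=\ell_i(\tau_a)\ge2$ for some $a$, and assign it to the least such $a$. Give it the weight $g(c)$, where $g(c)=\lambda^{c-2}/R$ for all $c\ge0$. Let $\mu_a$ be the total weight assigned to $a$, and put
$$M_b=\mu_1+\dots+\mu_b,\qquad U_b=\sum_{j=1}^R g(\ell_j(\tau_b)).$$
We claim that
$$M_b\le3C\,U_b. \tag{5.2}$$
Split the observations $(i,c)$ assigned to indices $a\le b$ into three cases.

CASE 1: *$i$ is idle at $\tau_a$.* By (P2), each reader $i$ has at most two such observations. Each weighs at most $g(\ell_i(\tau_b))$, so the total is at most $2U_b$.

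CASE 2: *$i$ is busy at $\tau_a$, and $r_a$ responds before $\tau_b$.* At most $C-1$ readers are busy at $\tau_a$. By (P1), each of their observations weighs at most $\lambda g(\ell_{j_a}(\tau_b))$. The $j_a$ are distinct, so the total is at most $(C-1)\lambda U_b$.

CASE 3: *$i$ is busy at $\tau_a$, and $r_a$ does not respond before $\tau_b$.* There are at most $C$ such indices $a$, and each has $\mu_a\le U_a\le U_b$. The total is at most $CU_b$.

Since $\lambda\le2$, the three totals add up to at most $3CU_b$.

*Step 3: What is the probability of a miss?*

By (3.1), we have $\Pr[\theta_j=c]=(\lambda-1)g(c)$ for $2\le c\le m$. For $0\le c\le m$, we also have $g(c)\le1+1/R$ and
$$\Pr[\theta_j\ge c]\le1+\tfrac1R-g(c)\le e^{1/R-g(c)}.$$

Suppose some read misses $w_k$. By (5.1) and the monotonicity of levels, some observation $(i,c)$, assigned to some $a$, satisfies $\theta_i=c$ and $\theta_j\ge\ell_j(\tau_a)$ for all $j\ne i$. By independence, this has probability at most $(\lambda-1)g(c)\min\{1,e^{2-U_a}\}$. Summing over observations and using (5.2),
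$$
\begin{aligned}
\Pr[\text{some read misses }w_k]
&\le(\lambda-1)\sum_a\mu_a\min\{1,e^{2-M_a/(3C)}\}\\
&\le(\lambda-1)\int_0^\infty\min\{1,e^{2-x/(3C)}\}\,dx=9C(\lambda-1).
\end{aligned}
$$
The second inequality holds because the integrand is nonincreasing. Finally, $\lambda-1\le\log_2\lambda$ on $[1,2]$. ∎

### 5.2 A Lower Bound with Non-Overlapping Reads

The two remaining lower bounds use only the write $w_1$. Let $N=\lfloor R/(m+1)\rfloor$. Distinct readers perform reads $x_{u,c}$, for $1\le u\le N$ and $0\le c\le m$. The read $x_{u,c}$ always has quorum $Q_{c+1}$, and $w_1$ has quorum $Q_{m+2}$. The *standard order* sorts the reads by increasing $u$, and by decreasing $c$ for equal $u$.

The first adversary spreads the write in jumps of random size, separated by ever shorter pauses. If the algorithm switches to the new value in reaction to a jump, hiding one block can make it inconsistent. If it plans the switch in advance, it is unlikely to hit the short time that remains.

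**Theorem 5.** *Let $N\ge4$ and $L=\lfloor\log_4N\rfloor$. Every admissible algorithm has*
$$\varepsilon_{\rm write}(1)\ge0.3\,\min\Big\{1,\frac{L}{2(m+1)}\Big\}.$$

*Proof.* We give one distribution over schedules that achieves the bound for every fixed outcome of the coins. Averaging then yields a single schedule. So fix the coins.

*Step 1: Which schedules contain a miss?*

A *profile* is a nondecreasing sequence $\alpha=(c_1,\dots,c_u)$ of nonnegative integers. Its schedule invokes $w_1$ and then does the following for $v=1,\dots,\min(u,N)$:

1. Deliver $w_1$ to each block $B_s$ with $s\le\min(c_v,m+1)$ that has not yet received it.
2. If $c_v\ge m+1$ and $w_1$ is pending, complete it.
3. Run $x_{v,m},\dots,x_{v,0}$ one at a time, delivering each request to all replicas.

For nonempty $\alpha$, set $Y(\alpha)=1$ if $u>N$ or $c_u\ge m+1$. Otherwise let $Y(\alpha)\in\{0,1\}$ be the version returned by $x_{u,c_u}$. An all-zero profile of length at most $N$ has $Y=0$, because the readers cannot distinguish its schedule from one without a write.

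Suppose that $\alpha$ ends in $c\ge1$, and let $\alpha^-$ be obtained by replacing every entry $c$ with $c-1$. Then
$$Y(\alpha)=1\ \text{ and }\ Y(\alpha^-)=0\quad\Longrightarrow\quad x_{u,c-1}\text{ misses }w_1\text{ in the schedule of }\alpha. \tag{5.3}$$
Indeed, $Y(\alpha^-)=0$ forces $u\le N$ and $c\le m+1$. The two schedules differ only at the writer and at $B_c$, which the quorum of $x_{u,c-1}$ avoids. So this read returns 0 in both. Under $\alpha$ it is preceded by $x_{u,c}$, which returns 1, or by $w_1$ if $c=m+1$.

*Step 2: How is the profile drawn?*

Let $b=\max\{1,\lfloor2(m+1)/L\rfloor\}$. The profile consists of $L$ *plateaus*. Plateau $a$ has $D_a\ge1$ entries, all equal to $J_1+\dots+J_a$. The variables are independent, $J_a$ is uniform on $\{1,\dots,b\}$, and
$$\Pr[D_a\ge z]=p_a^{\,z-1}\quad(z\ge1),\qquad p_a=1-4^{a-L},$$
with $0^0=1$.

Let $H_a$ denote the first $a$ plateaus. Call a profile *silent* if $Y=0$ on all its nonempty prefixes. Let $F_a$ be the event that $H_{a-1}$ is silent and $H_a$ is not, and put $\pi_a=\Pr[F_a]$. These events are disjoint. The sum $J_1+\dots+J_L$ is symmetric about $L(b+1)/2\ge m+1$, so
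$$\sum_a\pi_a\ge\Pr[J_1+\dots+J_L\ge m+1]\ge\tfrac12. \tag{5.4}$$

*Step 3: What is the probability of a miss?*

Let $h$ be a profile with last entry $c$, taking $c=0$ if $h$ is empty. For $0\le j\le b$, let $Z(h,j)$ be the least $z\ge1$ such that $Y=1$ on $h$ followed by $z$ copies of $c+j$.

Condition on $H_{a-1}=h$ with $h$ silent, and write $\varphi_j=\Pr[D_a\ge Z(h,j)]$. If $J_a=j$ and $Z(h,j)\le D_a<Z(h,j-1)$, then $F_a$ occurs, and (5.3) applies to the first prefix with $Y=1$. Therefore
$$\Pr[F_a\text{ and a miss}\mid h]\ge\frac1b\sum_{j=1}^b\max\{0,\varphi_j-\varphi_{j-1}\}\ge\frac{\max_j\varphi_j-\varphi_0}{b}.$$
Moreover $\max_j\varphi_j\ge\Pr[F_a\mid h]$, since the latter is the average of $\varphi_1,\dots,\varphi_b$. Put
$$\psi_a=\Pr[H_{a-1}\text{ is silent and }D_a\ge Z(H_{a-1},0)].$$
Summing over $h$ and $a$ gives
$$\Pr[\text{some read misses }w_1]\ge\frac1b\sum_{a=1}^L(\pi_a-\psi_a). \tag{5.5}$$

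It remains to bound the $\psi_a$. Since $Z(\emptyset,0)=N+1$ and $N\ge4^L$, we have $\psi_1=p_1^N\le e^{-4}$.

For $a<L$, condition on a silent $H_{a-1}=h$ and on $J_a=j$, and let $z=Z(h,j)$. Then $F_a$ has probability $p_a^{z-1}$. The event defining $\psi_{a+1}$ becomes $D_a<z\le D_a+D_{a+1}$, which has probability
$$\sum_{d=1}^{z-1}(1-p_a)\,p_a^{d-1}p_{a+1}^{z-d-1}\le\frac{1-p_a}{p_a-p_{a+1}}\,p_a^{z-1}=\frac{p_a^{z-1}}3 .$$
Thus $\psi_{a+1}\le\pi_a/3$. By (5.4) and (5.5), a miss has probability at least $(1/3-e^{-4})/b\ge0.3/b$, which gives the bound. ∎

### 5.3 A Lower Bound under Unrestricted Contention

The MT algorithm uses earlier reads as evidence of how far the write had spread when they ran. With many pending reads, the adversary can make all such evidence useless. It realizes many different precedence orders while every replica sees one fixed sequence of requests.

**Theorem 6.** *Let $N=\lfloor R/(m+1)\rfloor\ge1$. Every admissible algorithm has*
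$$\varepsilon_{\rm write}(R)\ge\frac{N}{N+m}.$$

*Proof.* Give each replica in $B_s$ the following list of requests:

1. the reads $x_{u,c}$ with $c\le s-2$, in standard order;
2. the write $w_1$;
3. the reads $x_{u,c}$ with $c\ge s$, in standard order.

Every operation appears in the list of every member of its quorum. We use only schedules in which each replica processes a prefix of its list.

Fix the coins. The version returned by $x_{u,c}$ is the same in all such schedules in which it completes; call it $Y(u,c)$. We have $Y(u,0)=0$, because the whole quorum of $x_{u,0}$ processes it before $w_1$, so the same replies arise in a schedule without a write.

Let $t(u)$ be the least $c$ such that $Y(u',c)=1$ for some $u'\le u$, and let $t(u)=m+1$ if there is none. Then $t$ is nonincreasing, with values in $\{1,\dots,m+1\}$. Hence $u-t(u)$ is strictly increasing. It takes $N$ distinct values in
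$$I=\{-m,\dots,N-1\},\qquad |I|=N+m.$$

For each $\sigma\in I$ we define a schedule that does not depend on the coins. Call $c\in\{1,\dots,m+1\}$ *active* if $1\le\sigma+c\le N$. For active $c$, call $z_c=x_{\sigma+c,\,c-1}$ a *probe*. To *finish* an operation means to advance each member of its quorum along its list until it has processed that operation, and then to deliver their replies.

The schedule first invokes $w_1$ and all the reads that are not probes. For each active $c$, in increasing order, it then does the following:

1. Finish every $x_{u,c}$ with $u\le\sigma+c$. If $c=m+1$, finish $w_1$ instead.
2. Invoke $z_c$.

At the end it finishes all remaining operations.

We check that no request is processed before it is sent. At stage $c$, the uninvoked operations are the probes $z_{c'}$ with $c'\ge c$. In standard order, they all come strictly after the reads being finished. So such a probe can come before an operation being finished, in the list of a quorum member in $B_s$, only if the probe lies in the first part of the list and the operation does not. This requires $c'-1\le s-2$ and $s\le c$. (For $w_1$, the latter holds because its quorum avoids $B_{m+2}$.) Together these give $c'<c$, a contradiction. The schedule is therefore valid.

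Now suppose $\sigma=u-t(u)$ for some $u$, and put $c=t(u)$. The probe $z_c=x_{u,c-1}$ returns 0, by the minimality of $c$. It is preceded by a read $x_{u',c}$ that returns 1, or by $w_1$ if $c=m+1$. So it misses $w_1$.

For every outcome of the coins, at least $N$ of the $N+m$ schedules thus contain a miss. Averaging over the coins proves the theorem. ∎

### 5.4 Discussion

**Corollary 7.** *Fix a constant $C\ge1$, and let $R\ge4(m+1)^2$. The infimum of $\varepsilon_{\rm write}(C)$ over admissible algorithms is $\Theta(\min\{1,(\log R)/m\})$.*

*Proof.* Here $N\ge\sqrt R\ge4$, so $L=\Theta(\log R)$, and Theorem 5 gives the lower bound. Theorem 4 gives the upper bound for $m\ge2$. For $m=1$, the trivial bound 1 suffices. ∎

Fix a tolerated error per write $0<\varepsilon<0.3$, and let $m$ grow. The largest number of readers that an admissible algorithm can serve is then as follows.

| Algorithm | Constant contention | Unrestricted contention |
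|---|---|---|
| Deterministic | $\Theta(m)$ | $\Theta(m)$ |
| Randomized | $2^{\Theta(m)}$ | $\Omega(m)$ and $O(m^2)$ |

The first row follows from the algorithm of [4] and from Theorem 3 with $K=1$. The second follows from that algorithm and Theorems 4–6.

By Theorem 1 and a union bound, an MT execution with $K$ writes and contention at most $C$ is atomic with probability at least $1-9KC\log_2(R+1)/(m-1)$. The number of reads does not enter this bound. It is informative only when $n/f$ is large, and we have not optimized its constant.

## 6 Related Work

The closest work falls into three groups: fast emulations of atomic registers, probabilistic quantification of consistency, and random thresholds in other settings.

*Fast emulations of atomic registers.* Dutta *et al.* [4] established the bound $R<n/f-2$. Huang, Huang and Wei [8] extended it to multi-writer registers with fast reads. Semifast emulations [6] serve arbitrarily many readers by letting some reads take a second round-trip, and the number of such reads is analyzed in [5]. Oh-RAM [7] instead adds an exchange among the replicas. These algorithms are deterministic and always atomic.

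We keep every operation fast and allow a small probability of error. Theorem 3 is a quantitative, multi-write extension of the chain argument of [4]. Theorems 5 and 6 need different constructions, because averaging over one such chain yields only an error of order $1/m$.

*Probabilistic quantification of consistency.* Aiyer, Alvisi and Bazzi [1] introduced $k$-atomicity. Wei *et al.* [13] combined 2-atomicity with a low rate of inversions, and Ouyang *et al.* [12] pursued this approach for multiple writers. As in PBS [3], their rates depend on models of the workload or the delays. Random registers [9] do obtain their probabilities from the algorithm's coins. However, they use random quorums that may fail to intersect, and so give no deterministic bound on staleness.

Our algorithms retain the deterministic guarantee of [13], and their error bounds need no distribution on workloads or delays. We know of no earlier matching bounds on the inversion probability of randomized fast registers.

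*Random thresholds.* Varghese and Lynch [14] used a uniformly random threshold on information levels for the coordinated attack problem, with a nearly matching lower bound. The ST algorithm applies that idea to the number of replicas reached by a write. The exponential bias in MT is borrowed from the low-diameter decompositions of Linial and Saks [10] and of Miller, Peng and Xu [11]. In our setting the competing quantities keep changing as delayed requests arrive, which Step 2 of Theorem 4 has to control.

## 7 Conclusion and Future Work

Against an oblivious adversary, the probabilistic half of almost strong consistency can be supplied by the algorithm rather than by the network. For fast, 2-atomic, single-writer registers, the optimal rate of stale reads tends to $1/(\lceil n/f\rceil-2)$ as the number of readers grows. Under constant contention and with $R\ge4(m+1)^2$, the optimal error per write is $\Theta(\min\{1,(f/n)\log R\})$. Under unrestricted contention, quadratically many readers force a constant error.

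Three problems remain open. First, our bounds under unrestricted contention do not match: the number of readers that can be served with small constant error lies between order $m$ and order $m^2$. Second, we do not know the optimal dependence on $C$ when it is not constant. Finally, it would be useful to know what survives when the workload may react to the values that reads return.
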